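# CONVERGENCE AND FAILURE OF THE GRADIENT SAMPLING ALGORITHM ON CONVEX FUNCTIONS WITH UNBOUNDED LEVEL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Kiwiel's version of the gradient sampling algorithm, with unit-norm search directions, drives the values of a convex function $f$ on $\mathbb R^n$ to $\inf f$. Here $f$ is continuously differentiable on an open set of full measure. The answer is no, for every choice of the parameters. With the standard Armijo search, failure can have probability arbitrarily close to 1, in $\mathbb R^3$ from a set of starting points of positive measure, and in $\mathbb R^4$, from a suitable point, even though $f$ has minimizers. The values do converge to $\inf f$ with probability 1 if the gradients grow at most like $|x|^p$ and the reduction factors of the sampling radius and the stationarity target satisfy $\mu\le\theta^p$. For Kiwiel's limited line search, $n\ge2$ and $p>1$, this condition is sharp. A cap on the sampling radius, which costs no extra evaluations, removes both restrictions and preserves the nonconvex theory.

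**Key words.** gradient sampling, convex optimization, minimizing sequence, Armijo line search, counterexample

**AMS subject classifications.** 65K10, 90C25

## 1. Introduction

Burke, Lewis and Overton [BLO05] analyzed the gradient sampling (GS) algorithm for locally Lipschitz functions $f$ with bounded level sets. Kiwiel [Kiw07] removed the boundedness assumption. For his version, with probability 1 either the $f$-values tend to $-\infty$ or all cluster points of the iterates $x^k$ are stationary.

Without bounded level sets, however, there may be no cluster points. For convex $f$ one would still expect that $f(x^k)\downarrow\inf f$. This holds for Armijo's steepest descent method in the smooth case [KM96], and for proximal bundle methods in the nonsmooth case [CL93]. It does not follow from the approximate stationarity that the GS algorithm certifies, because stationary sequences of convex functions need not be minimizing [AC89]. Does the GS algorithm minimize convex functions?

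We show that it need not. For any parameter values, there is a convex function on $\mathbb R^3$ whose values along the iterates stay above its infimum with probability as close to 1 as we wish, from a set of starting points of positive measure. In $\mathbb R^4$ this can happen, from a suitable point, for a function that attains its minimum (see Theorem 4.7). These results concern the unit-norm directions and the Armijo search of [Kiw07, Algorithm 2.1].

We also identify the cause. With probability 1 the values at the *sampled* points, the iterates included, come arbitrarily close to $\inf f$ (see Theorem 3.3). Hence failure requires $f$ to steepen along the iterates about as fast as the sampling radius shrinks. If the gradients grow at most like $|x|^p$, this is impossible when the two reduction factors satisfy $\mu\le\theta^p$ (see Theorem 3.4). For the limited line search of [Kiw07, section 4.3] and $p>1$, every choice $\mu>\theta^p$ fails with probability 1 on some such function in the plane (see Theorem 4.3).

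Finally, we cap the sampling radius in terms of the gradient at the current iterate. The modified algorithm minimizes convex functions without any growth condition, and it keeps Kiwiel's guarantee in the nonconvex case (see Theorem 5.1).

We know of no earlier treatment of this question. The later analyses [BCLOS20, BL21] concern cluster points, and the convex result of [Geb22] for a second-order variant assumes bounded level sets. Our examples use three familiar ideas: prescribing the oracle's answers by a maximum of affine functions [NY83], jamming a line search at a kink [Wol75, AO20], and making a needed gradient unlikely to be sampled [Geb24]. The main new step is to use jamming to erase the randomness accumulated by the iterates, so that one fixed function can guide an infinite run.

Section 2 recalls the algorithm. Convergence results are proved in section 3, and counterexamples are constructed in section 4. Section 5 gives the modification.

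## 2. The gradient sampling algorithm

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and continuously differentiable on an open set $D$ whose complement has measure zero. (Full measure, rather than density, is what the proofs in [BLO05, Kiw07] require; see [BCLOS20, section 3.1].) A point is *stationary* if its Clarke subdifferential contains $0$; for convex $f$ it is then a minimizer. We write $B(x,\epsilon)$ for the closed Euclidean ball and $f_*:=\inf f$.

The following is [Kiw07, Algorithm 2.1] with zero stopping tolerances.

**ALGORITHM 2.1** (GS algorithm).

*Step 0 (initialization).* Choose $x^1\in D$, $\beta,\gamma,\mu,\theta\in(0,1)$, a radius $\epsilon_1>0$, a target $\nu_1>0$ and $m\ge n+1$. Put $k:=1$.

*Step 1 (sampling).* Put $x^{k0}:=x^k$ and draw $x^{k1},\dots,x^{km}$ independently and uniformly from $B(x^k,\epsilon_k)$. Let $g^k$ be the least-norm element of $\operatorname{co}\{\nabla f(x^{ki})\}_{i=0}^m$.

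*Step 2 (reduction).* If $|g^k|\le\nu_k$, put $(x^{k+1},\epsilon_{k+1},\nu_{k+1}):=(x^k,\mu\epsilon_k,\theta\nu_k)$ and go to Step 5. Otherwise keep the radius and the target, and put $d^k:=-g^k/|g^k|$.

*Step 3 (line search).* Let $t_k$ be the first $t$ among $1,\gamma,\gamma^2,\dots$ with
$$f(x^k+td^k)<f(x^k)-\beta t|g^k|.\tag{2.1}$$

*Step 4 (updating).* Put $x^{k+1}:=x^k+t_kd^k$ if this point lies in $D$. If not, choose $x^{k+1}\in D$ within distance $\min\{t_k,\epsilon_k\}$ of it, with $f(x^{k+1})<f(x^k)-\beta t_k|g^k|$.

*Step 5.* Replace $k$ by $k+1$ and return to Step 1.

We call Step 3 the *standard* search. The *limited* search is [Kiw07, Procedure 4.3] with initial step 1. It tries the same steps, but returns $t_k:=0$ once (2.1) has failed for some $t\le\epsilon_k/3$. Thus it tests only steps $t\ge\min\{1,\gamma\epsilon_k/3\}$.

Both searches satisfy Kiwiel's inequality [Kiw07, (2.7)],
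$$f(x^{k+1})\le f(x^k)-\tfrac12\beta|x^{k+1}-x^k||g^k|.\tag{2.2}$$

**THEOREM 2.2** ([Kiw07, Theorem 3.3 and Remark 4.5(i)]). *For either search, with probability 1 the algorithm is well defined, and either $f(x^k)\downarrow-\infty$, or $\nu_k\downarrow0$, $\epsilon_k\downarrow0$ and all cluster points of $\{x^k\}$ are stationary.*

## 3. Convergence analysis

In this section $f$ is convex and either search may be used. Let $\check f_k:=\min_{0\le i\le m}f(x^{ki})$. We need two lemmas. The first replaces the subgradient inequality, which $g^k$ need not satisfy.

**LEMMA 3.1.** *For all $k$ and $y\in\mathbb R^n$,*
$$f(x^k)-\epsilon_k|\nabla f(x^k)|\le\check f_k\le\max_{B(y,\epsilon_k)}f+\langle g^k,x^k-y\rangle.\tag{3.1}$$

*Proof.* The left inequality is the gradient inequality at $x^k$. For the right one, average the inequalities
$$f(y+x^{ki}-x^k)\ge f(x^{ki})+\langle\nabla f(x^{ki}),y-x^k\rangle$$
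with the weights that define $g^k$. ∎

**LEMMA 3.2.** *Suppose that $\inf_kf(x^k)>-\infty$, $\epsilon_k\to0$, and all cluster points of $\{x^k\}$ are stationary. Then $\liminf_k\check f_k=f_*$.*

*Proof.* If not, continuity gives $y$ and $\delta>0$ with $\check f_k\ge\max_{B(y,\epsilon_k)}f+\delta$ for large $k$. By (3.1), $|g^k||x^k-y|\ge\delta$. Hence
$$|x^{k+1}-y|\le|x^k-y|\bigl(1+|x^{k+1}-x^k||g^k|/\delta\bigr).$$
The product of these factors converges by (2.2), so $\{x^k\}$ is bounded. Any cluster point minimizes $f$, and therefore $\check f_k\le f(x^k)\downarrow f_*$, a contradiction. ∎

**THEOREM 3.3.** *With probability 1, $\liminf_k\check f_k=f_*$, and either $f(x^k)\downarrow-\infty$ or*
$$\lim_kf(x^k)-f_*\le\limsup_k\epsilon_k|\nabla f(x^k)|.\tag{3.2}$$

*Proof.* If $f(x^k)\downarrow-\infty$, the assertion is clear. Otherwise apply Theorem 2.2, Lemma 3.2 and the left inequality of (3.1). ∎

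**THEOREM 3.4.** *Let $p\ge0$. Suppose that $|\nabla f(x)|\le C(1+|x|)^p$ for all $x\in D$ with $f(x)\le f(x^1)$, and that $\mu\le\theta^p$. Then $f(x^k)\downarrow f_*$ with probability 1.*

*Proof.* We may assume that $f_\infty:=\lim_kf(x^k)$ is finite and $\nu_k,\epsilon_k\downarrow0$. For $p=0$, use (3.2). Let $p>0$. If $i<k$ and $x^{i+1}\ne x^i$, then $|g^i|>\nu_i\ge\nu_k$. Hence (2.2) gives
$$\nu_k|x^k-x^j|\le2(f(x^j)-f_\infty)/\beta\qquad(j<k).$$
Letting $k\to\infty$ and then $j\to\infty$ yields $\nu_k|x^k|\to0$. Since $\epsilon_k\le\epsilon_1(\nu_k/\nu_1)^p$, the right side of (3.2) vanishes. ∎

*Remark 3.5.* (i) The case $p=0$ puts no restriction on the parameters. It covers Lipschitz functions and all convex functions of one variable. The case $p=1$ covers finite maxima of convex quadratics when $\mu\le\theta$.

(ii) The line search enters these proofs only through (2.2) and Theorem 2.2. Thus the results also hold for the direction scalings of [Kiw07, sections 4.1–4.2].

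## 4. Counterexamples

Our functions consist of an almost flat *floor* and a steep *wall* at each of a sequence of *stations* $a_J,a_{J+1},\dots$. The iterate sits on a wall. When a sample reaches the floor, the floor gradient either triggers a reduction or produces a unit step to the next wall, at almost the same height. The difficulty is to keep the other iterations from descending the wall.

The parameters of Step 0 are fixed but arbitrary. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $J$ or on the station indices. All estimates are asserted for $J$ large enough.

### 4.1. Two tracks

Let $e_1,\dots,e_n$ be the coordinate vectors, $\sigma\in(0,\frac12]$ and $\omega(t):=t^{-\sigma}$. Put
$$u_j:=\cos\omega(j)\,e_1-\sin\omega(j)\,e_2,\qquad \bar v_j:=\sin\omega(j+\tfrac12)\,e_1+\cos\omega(j+\tfrac12)\,e_2.$$
The stations are $a_J:=0$ and $a_{j+1}:=a_j+v_j$, with unit steps $v_j$ chosen in one of two ways.

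- On the *flat track*, $s_j:=1$ and $v_j:=\bar v_j$.
- On the *zigzag track* ($n\ge4$), $s_J:=1$, $s_j:=1/(4\sqrt j)$ for $j>J$, and $v_j:=s_j\bar v_j+(-1)^j\zeta_je_4$, where $\zeta_j:=(1-s_j^2)^{1/2}$.

**LEMMA 4.1.** *For distinct $j,l\ge J$ and $i:=\min\{j,l\}$,*
$$\langle u_l,a_j-a_l\rangle\le-cs_ii^{-1-\sigma}.\tag{4.1}$$
*Moreover, $\langle u_l,a_l\rangle\ge c\sum_{J\le i\le l/4}s_ii^{-\sigma}$.*

*Proof.* The number $\langle u_l,v_i\rangle=s_i\sin(\omega(i+\frac12)-\omega(l))$ is positive for $i<l$ and negative for $i\ge l$. So all steps between $a_j$ and $a_l$ contribute to (4.1) with the right sign, and the step with index $\min\{j,l\}$ gives the bound. For the second assertion, note that $\omega(l)\le2^{-\sigma}\omega(i+\frac12)$ when $i\le l/4$. ∎

**LEMMA 4.2.** *Let $\ell_1,\ell_2,\dots$ be affine functions with $\limsup_i\max_K\ell_i\le0$ for every compact $K$. Then $f:=\max\{0,\sup_i\ell_i\}$ is finite and convex, and the open set $D$ of points near which $f$ is affine has full measure. If one $\ell_i$ is positive at $x$ and exceeds all the others there, then $f=\ell_i$ near $x$.*

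*Proof.* Finiteness and convexity are clear. Near a point where $f>0$, only finitely many $\ell_i$ matter. The remaining set $\{f=0\}$ is closed and convex, so its boundary is null. ∎

We repeatedly use the fact that a gradient $g$ in the bundle equals $g^k$ if $\langle g',g\rangle\ge|g|^2$ for all gradients $g'$ in the bundle.

### 4.2. The limited line search

With the limited search, a steep enough wall causes null steps. This shows that the condition $\mu\le\theta^p$ of Theorem 3.4 is sharp.

**THEOREM 4.3.** *Let $n\ge2$, $p>1$ and $\mu>\theta^p$. There are a convex $f$ with $f_*=0$ and $\sup_D|\nabla f(x)|/(1+|x|)^p<\infty$, and a point $x^1\in D$, such that Algorithm 2.1 with the limited search has $\lim_kf(x^k)>0$ with probability 1.*

*Proof.* (i) Write $\mu=\theta^\rho$, so that $0<\rho<p$. Choose $A\in(\max\{1,\rho\},p)$, then $\sigma$ with $1+\sigma<A\le(1-\sigma)p$, and $\beta'\in(\beta,1)$. On the flat track, put
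$$b_j:=j^{-A/\rho},\quad \bar b_j:=\tfrac12(b_j+b_{j+1}),\quad H_j:=\sum_{i\ge j}\bar b_i,\quad \lambda_j:=(1-\beta')H_J+\beta'H_j.$$
Note that $H_J\to0$ as $J\to\infty$. Let $f$ be the supremum of $0$ and the functions
$$F_j(x):=H_j-b_j\langle v_j,x-a_j\rangle\ \ (j\ge J),\qquad P_j(x):=\lambda_j+j^A\langle u_j,x-a_j\rangle\ \ (j>J).$$
Since $jb_j\to0$, the $F_j$ tend to $0$ uniformly on compact sets. By Lemma 4.1, for $j\ge8J$ the inequality $P_j(x)\ge0$ implies $1+|x|\ge cj^{1-\sigma}$, and hence $j^A\le C(1+|x|)^p$. Thus Lemma 4.2 applies and the growth bound holds.

(ii) Since $\epsilon_k=\epsilon_1(\nu_k/\nu_1)^\rho$, there are constants $c_0,C_0$ such that
$$\theta b_j\le\nu_k\le b_{j-1}\quad\Longrightarrow\quad c_0j^{-A}\le\epsilon_k\le C_0j^{-A}.\tag{4.2}$$
We claim that on $B_j:=B(a_j,C_0j^{-A})$ we have $f=\max\{F_j,P_j\}$ for $j>J$, and $f=F_J$ for $j=J$.

Clearly $F_j>0$ on $B_j$. For $l\ne j$, (4.1) and $A>1+\sigma$ give $P_l\le H_J-cl^{A-1-\sigma}<0$ on $B_j$. For $l>j$,
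$$(F_j-F_l)(a_j)\ge\sum_{i=j}^{l-1}(\bar b_i-b_l)\ge cb_j/j.$$
For $i\ge l$ we have $1-\langle v_l,v_i\rangle\le\omega(l+\frac12)-\omega(i+\frac12)\le1-l/i$, so $b_l\langle v_l,v_i\rangle\ge b_i$. Hence for $l<j$,
$$(F_j-F_l)(a_j)\ge\sum_{i=l}^{j-1}(b_i-\bar b_i)\ge cb_l/l.$$
As $F_j-F_l$ has Lipschitz constant $2b_{\min\{j,l\}}$ and $A>1$, it is positive on $B_j$. This proves the claim.

(iii) Start at $x^1:=a_J$. There $|g^k|\le|\nabla f(a_J)|=b_J$, so reductions occur until $\nu_k\in[\theta b_J,b_J)$. Then the sampling ball lies in $B_J$ and $g^k=-b_Jv_J$.

For all $j\ge J$ we have $a_j\in D$, $f(a_j)=\lambda_j$ and $\lambda_j-\lambda_{j+1}=\beta'\bar b_j>\beta b_j$. So a search from $a_j$ with $g^k=-b_jv_j$ accepts $t=1$ and reaches $a_{j+1}$.

Suppose that $x^k=a_j$, $j>J$, and the premise of (4.2) holds. If no sample has $F_j$ active, then $|g^k|=j^A>\nu_k$. Every tested step satisfies $\beta t|g^k|\ge\beta\gamma c_0/3>H_J\ge f(a_j)$. Since $f\ge0$, a null step results.

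If some sample has $F_j$ active, then $g^k=-b_jv_j$, because $-j^A\langle u_j,v_j\rangle\ge b_j$ by (4.1). This causes a reduction if $\nu_k\ge b_j$, and a move to $a_{j+1}$ otherwise. The premise of (4.2) persists, with $j+1$ in place of $j$ after a move.

The latter kind of sample has probability at least $c$, since $P_j(y)<0$ whenever $\langle u_j,y-a_j\rangle\le-\epsilon_k/2$. Hence with probability 1 all stations are visited, and $f(x^k)\downarrow(1-\beta')H_J>0$. At such samples $f=F_j\to0$, so $f_*=0$. ∎

### 4.3. The standard line search

The standard search never takes a null step, so an iteration that misses the floor does move down the wall. We stop these moves with a *barrier*, and hide the barrier from the samples behind a steeper *screen*. The blocked moves leave a random error in position, which later and steeper walls would magnify. We therefore orient the barriers so that any three consecutive ones nearly erase this error.

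Take $\sigma=\frac12$ on either track, and put
$$N_j:=\lceil j^{5/4}\rceil,\qquad r_j:=\epsilon_1\mu^{N_j},\qquad b_j:=\nu_1\theta^{N_j-1},\qquad \lambda:=(1-\beta)b_J/8.$$
Thus $r_j$ is the radius after $N_j$ reductions, and $b_j\le\nu_k$ exactly when fewer than $N_j$ reductions have occurred.

Call a quantity *negligible* if it is $O(j^{-s})$ for every $s$, uniformly in $J$. Since $N_{j+1}-N_j$ is of order $j^{1/4}$, the quantities $r_j$, $r_{j+1}/r_j$ and $b_{j+1}/b_j$ are negligible. So is $b_j/\lambda$ for $j>J$.

Let $B_j:=B(a_j,j^{-3})$. Define the floor pieces by
$$F_j(x):=b_j\bigl(\delta_j-\langle v_j,x-a_j\rangle\bigr),\qquad \delta_J:=\tfrac12(1+\beta),\quad \delta_j:=j^{-2}\ \ (j>J).$$

**LEMMA 4.4.** *On $B_j$ we have $0<F_j\le b_j$ and $F_l<F_j$ for all $l\ne j$. On the zigzag track, every $F_l$ is negative at $y_*:=\frac12(a_{J+1}+a_{J+2})$.*

*Proof.* On $B_j$ we have $b_jj^{-2}/2\le F_j\le b_j$. For $l>j$ we have $F_l\le lb_l\le l^{-3}b_{l-1}<F_j$ there.

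For $l<j$ we claim that $\langle v_l,a_j-a_l\rangle\ge s_l^2/2$, and that it is at least 1 if $l=J$. The bound 1 is clear on the flat track, for $l=J$, and for $j=l+1$. In the remaining case, the components in the $(e_1,e_2)$-plane contribute at least $\frac32s_l^2$. The $e_4$-components contribute
$$\zeta_l\sum_{i=l}^{j-1}(-1)^{i-l}\zeta_i\ge-s_l^2.$$
Indeed, replacing each $\zeta_i$ by 1 turns the sum into 0 or 1, and changes it by at most $1-\zeta_l\le s_l^2$, since $1-\zeta_i$ decreases. The claim follows, and it gives $F_l<0$ on $B_j$.

In particular, $F_J(y_*)<0$. For $l>J$, the planar components contribute at most $s_l\sum_{J<i<l}s_i\le\frac18$ to $\langle v_l,a_l-y_*\rangle$. By the same alternating-sum estimate, the $e_4$-components contribute $-\frac12+O(1/J)$. Hence $F_l(y_*)<0$. ∎

We now orient the walls. Let $\alpha_j:=\omega(j)-\omega(j+1)$ be the angle between $u_j$ and $u_{j+1}$, and let $\tau_j:=\tan\alpha_{j-1}\tan\alpha_j$, which is of order $j^{-3}$. Starting from $\psi_2:=1$, define
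$$\phi_j:=(1-\tau_j)\psi_j,\qquad \psi_{j+1}:=\phi_j\cos\alpha_j.$$
Both sequences lie in $[c,1]$, because $\sum_j\alpha_j^2<\infty$. Put
$$d_j:=\frac{\psi_je_3-u_j}{(1+\psi_j^2)^{1/2}},\qquad q_j:=\phi_ju_j+e_3,\qquad w_j:=\psi_ju_j+e_3.$$
The addition formula for the cosine gives $\psi_{j+2}=\phi_j\cos(\alpha_j+\alpha_{j+1})$. Consequently
$$\langle q_j,d_{j+1}\rangle=\langle q_j,d_{j+2}\rangle=\langle w_j,d_j\rangle=0,\qquad |q_j-w_j|\le\tau_j,\tag{4.3}$$
and $\kappa_j:=\langle q_j,d_j\rangle=\psi_j\tau_j/(1+\psi_j^2)^{1/2}$ lies in $[cj^{-3},1]$.

Let $E:=\operatorname{span}\{e_1,e_2,e_3\}$. The matrix $(\langle q_i,d_l\rangle)_{j-2\le i,l\le j}$ is triangular with diagonal entries $\kappa_i$, and the $d_l$ are unit vectors. So $|\det(q_{j-2},q_{j-1},q_j)|\ge cj^{-9}$, and Cramer's rule yields
$$|\xi|\le Cj^9\max_{j-2\le i\le j}|\langle q_i,\xi\rangle|\qquad(\xi\in E).\tag{4.4}$$

The iterates will jam near the points $z_j:=a_j-\sum_{i>j}r_{i+1}d_i$. These satisfy
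$$z_{j-1}+v_{j-1}=z_j-r_{j+1}d_j,\qquad |z_j-a_j|\le2r_{j+2}.\tag{4.5}$$

Next we select the starting points. Let $K_j:=\lceil j^{15/8}\rceil$. Let $S_j$ be the set of vectors $\sum_{i=J+1}^jt_id_i$ in which each $t_i$ is a sum of $K_i$ elements of $\{0,1,\gamma,\gamma^2,\dots\}$. This set is countable and compact. Hence the continuous function
$$x\mapsto\min_{s\in S_j}|\langle q_j,x+a_j+s-z_j\rangle|$$
is positive almost everywhere on the three-dimensional ball $U:=z_J+(E\cap B(0,r_{J+5}/2))$. Choose $\chi_j>0$ so that this function is below $\chi_j$ on at most a fraction $2^{-j}$ of $U$. We obtain a set $X\subset U$ of positive three-dimensional measure such that
$$|\langle q_j,x+a_j+s-z_j\rangle|\ge\chi_j\qquad(x\in X,\ j>J,\ s\in S_j).\tag{4.6}$$

For $j>J$ put
$$h_j:=j^{-3/(n+1)},\qquad \lambda_j:=\lambda(1+1/j),\qquad M_j:=\frac{\lambda_j}{(1-h_j)r_j}.$$
Define the wall, the barrier and the screen by
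$$\begin{aligned}P_j(x)&:=\lambda_j-M_j\langle d_j,x-z_j\rangle,\\ Q_j(x)&:=(3\lambda/\chi_j)\langle q_j,x-z_j\rangle,\\ W_j(x)&:=P_j(x)+L_j\bigl(\langle w_j,x-z_j\rangle-r_{j+1}\bigr).\end{aligned}$$
Here $L_j>0$ is so large that
$$W_j(y)>Q_j(y)\quad\text{whenever } y\in B_j\text{ and }\langle w_j,y-z_j\rangle\ge2r_{j+1}.\tag{4.7}$$
Let $f$ be the supremum of $0$ and all the $F_j,P_j,Q_j,W_j$. The iterates at station $j$ will lie in
$$T_j:=\{x:\ |x-z_j|\le2r_{j+1},\ \langle q_j,x-z_j\rangle<0,\ \langle w_j,x-z_j\rangle<r_{j+1}\}.$$

**LEMMA 4.5.** *Lemma 4.2 applies to $f$. We have $f=F_J$ on $B_J$, and $f=\max\{F_j,P_j,Q_j,W_j\}$ on $B_j$ for $j>J$. Near each $x\in T_j$ we have $f=P_j$, and $|f(x)-\lambda_j|/\lambda$ is negligible. On the zigzag track, $f(y_*)=0$.*

*Proof.* Each of $-d_l,q_l,w_l$ is a multiple of $u_l$, with factor in $[c,1]$, plus a bounded multiple of $e_3$. The stations are orthogonal to $e_3$, and $\langle u_l,a_l\rangle\to\infty$ by Lemma 4.1. Hence on any compact set, $P_l,Q_l,W_l$ are negative for large $l$, while $F_l\to0$ uniformly. So Lemma 4.2 applies.

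The right side of (4.1) is at most $-c\min\{j,l\}^{-2}$. Together with (4.5), this shows that the inner products of $y-z_l$ with $-d_l,q_l,w_l$ are at most $-cl^{-2}$ for $y\in B_j$, $j\ne l$. The same holds for $y=y_*$. Since $r_l$ is negligible, $P_l,Q_l,W_l$ are negative at these points. Lemma 4.4 now gives the assertions about $B_j$ and $y_*$.

On $T_j$ we have $Q_j<0$, $W_j<P_j$ and $|P_j-\lambda_j|\le2M_jr_{j+1}\le C\lambda r_{j+1}/r_j$. In particular, $P_j>b_j\ge F_j$ there. ∎

The next lemma says that the floor is sampled rarely at the smallest radius, and that the barrier is sampled much more rarely.

**LEMMA 4.6.** *Let $j>J$, $x\in T_j$ and $r_j\le\epsilon\le r_{j-1}$. Let $y$ be uniform in $B(x,\epsilon)\subset B_j$.*

(i) *$Q_j$ is active at $y$ with probability at most $Cj^{-3}$.*

(ii) *$F_j$ is active at $y$ with probability at least $cj^{-3/2}$.*

(iii) *If $\epsilon=r_j$, then $F_j$ is active at $y$ with probability at most $Cj^{-3/2}$.*

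*Proof.* (i) If $Q_j$ is active, then $Q_j(y)>0$. By (4.3) and (4.7),
$$-2\tau_j\epsilon<\langle w_j,y-z_j\rangle<2r_{j+1}.$$
This slab has width at most $Cj^{-3}\epsilon$.

(ii) Suppose that $\langle d_j,y-x\rangle\ge(1-h_j/2)\epsilon$ and $\langle w_j,y-x\rangle\le0$. Then $\langle d_j,y-z_j\rangle>(1-h_j)r_j$, so $W_j(y)<P_j(y)<0$. Since $w_j\perp d_j$, these points fill half a cap, whose relative volume is at least $ch_j^{(n+1)/2}=cj^{-3/2}$. Now subtract the bound in (i).

(iii) If $F_j$ is active, then $P_j(y)\le b_j$. As $b_j/\lambda$ and $r_{j+1}/r_j$ are negligible, $\langle d_j,y-x\rangle\ge(1-2h_j)r_j$. This cap has relative volume at most $Cj^{-3/2}$. ∎

**THEOREM 4.7.** *Fix any values of $\beta,\gamma,\mu,\theta,\epsilon_1,\nu_1,m$ in Algorithm 2.1 with the standard search, and let $\eta\in(0,1)$.*

(a) *If $n\ge3$, there are a convex $f$ with $f_*=0$ and a set of starting points of positive Lebesgue measure, from each of which $\lim_kf(x^k)>0$ with probability at least $1-\eta$.*

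(b) *If $n\ge4$, there are a convex $f$ that attains its minimum $0$ and a starting point from which $\lim_kf(x^k)>0$ with probability at least $1-\eta$.*

*Proof.* Take the function above, on the flat track for (a) and on the zigzag track for (b). Lemmas 4.4 and 4.6(ii) give $f_*=0$, and in case (b) the point $y_*$ is a minimizer. In case (a), $f$ depends only on the first three coordinates, so a conclusion for starting points in $X$ extends to $X+E^\perp$. Thus let $x^1\in X$.

(i) Say that the algorithm *departs from station $j$* at iteration $k$ if exactly $N_j$ reductions have occurred, $g^k=-b_jv_j$, and $x^k=z_j+\xi_j$ with
$$\xi_j\in E,\qquad |\langle q_i,\xi_j\rangle|\le r_{i+5}\quad(j-2\le i\le j).\tag{4.8}$$
For $j>J$ we also require $x^k\in T_j\cap(x^1+a_j+S_j)$.

At $x^1$ we have $|g^k|\le|\nabla f(x^1)|=b_J$, so the first $N_J$ iterations are reductions. Then the sampling ball lies in $B_J$, and the algorithm departs from station $J$. We show that, given a departure from station $j-1$, a departure from station $j$ follows with conditional probability at least $1-Cj^{-9/8}$.

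(ii) *Arrival.* By (4.5), the first trial point is $x:=z_j+\xi_{j-1}-r_{j+1}d_j$. By (4.4) and (4.8),
$$|\xi_{j-1}|\le Cj^9r_{j+2}\le\kappa_jr_{j+1}/4.$$
Let $\Delta(y):=\langle q_j,z_j-y\rangle/\kappa_j$ be the distance from $y$ to the barrier along $d_j$. Then $\frac12r_{j+1}\le\Delta(x)\le\frac32r_{j+1}$, and the segment
$$I:=\{x+td_j:\ 0\le t<\Delta(x)\}$$
lies in $T_j$.

The step $t=1$ satisfies (2.1). For $j=J+1$ this follows from $f(x)\le2\lambda<f(x^1)-\beta b_J$. For $j>J+1$ it follows from Lemma 4.5, since $\lambda_{j-1}-\lambda_j\ge\lambda j^{-2}$ and $b_{j-1}/\lambda$ is negligible. So $x$ is the next iterate.

(iii) *Iterations at station $j$.* Consider one of the first $K_j$ iterations at this station. Suppose that $x^k\in I$ and that $Q_j$ has not been active at any sample so far, including the current ones.

First suppose that $F_j$ is active at no current sample. The bundle consists of $-M_jd_j$ and possibly $-M_jd_j+L_jw_j$. Since $w_j\perp d_j$, we get $g^k=-M_jd_j$. As $M_j>b_J>\nu_k$, a line search along $d_j$ follows. All its trial points lie in $x^1+a_j+S_j$.

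- If $t\ge\Delta(x^k)$, then (4.6) gives $Q_j(x^k+td_j)\ge3\lambda>f(x^k)$, and $t$ is rejected.
- If $t<\Delta(x^k)$, the trial point lies in $I$, where $f=P_j$, and $t$ is accepted.

Since $\Delta(x^k)<1$, we conclude that
$$x^{k+1}\in I,\qquad \Delta(x^{k+1})\le(1-\gamma)\Delta(x^k).\tag{4.9}$$

Now suppose that $F_j$ is active at some current sample; call this a *floor iteration*. By (4.1), $M_j\langle d_j,v_j\rangle\ge c\lambda j^{-2}/r_j\ge b_j$ and $\langle w_j,v_j\rangle<0$. Hence $g^k=-b_jv_j$. The first $N_j-N_{j-1}$ floor iterations are therefore reductions, and they bring the radius down from $r_{j-1}$ to $r_j$. The next floor iteration starts a search along $v_j$.

(iv) *Probabilities.* Let $R_j$ be the least integer with $2(1-\gamma)^{R_j}r_{j+1}\le r_{j+5}$. Then $R_j\le Cj^{1/4}$. Follow the process until the search along $v_j$ starts or one of the following three events occurs. Up to that time, Lemma 4.6 applies conditionally on the past.

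- $Q_j$ is active at a sample in the first $K_j$ iterations. This has probability at most $CK_jj^{-3}\le Cj^{-9/8}$.
- One of the first $R_j$ iterations with radius $r_j$ is a floor iteration. This has probability at most $CR_jj^{-3/2}\le Cj^{-5/4}$.
- The first $K_j$ iterations contain fewer than $N_j-N_{j-1}+1$ floor iterations. Split them into that many blocks, each of length at least $cj^{13/8}$. Some block then contains no floor iteration, which has probability at most $Cj^{1/4}\exp(-cj^{1/8})$.

(v) *Departure.* Suppose that none of these events occurs, and let $z_j+\xi_j\in I$ be the point where the search along $v_j$ starts. It lies in $x^1+a_j+S_j$. By (4.9) and the choice of $R_j$, $|\langle q_j,\xi_j\rangle|\le r_{j+5}$.

Moreover, $\xi_j-\xi_{j-1}$ is a multiple of $d_j$, which by (4.3) is orthogonal to $q_{j-1}$ and $q_{j-2}$. So the other two inequalities in (4.8) are inherited from station $j-1$. Thus the algorithm departs from station $j$.

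Finally, choose $J$ so large that $C\sum_{j>J}j^{-9/8}<\eta$. With probability at least $1-\eta$ the algorithm departs from every station, and then $f(x^k)\downarrow\lambda>0$ by Lemma 4.5. ∎

*Remark 4.8.* (i) The failing runs never use the perturbation in Step 4. Hence Theorem 4.7 also holds for the original algorithm of [BLO05].

(ii) Along these runs $\epsilon_k\downarrow0$ and $\nu_k\downarrow0$. So the stopping test of [Kiw07] is met for any positive tolerances, at a point whose optimality gap is bounded below independently of the tolerances.

(iii) We have not decided whether the standard search can fail for $n=2$, or whether $\mu\le\theta^p$ is sharp for it. Our counterexamples do not cover the other direction scalings of [Kiw07, sections 4.1–4.2].

## 5. A modification

The bound (3.2) suggests a remedy. Fix $\Lambda>0$ and insert the following step before each execution of Step 1.

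*Step 1′ (radius cap).* While $\epsilon_k|\nabla f(x^k)|>\Lambda\nu_k$, replace $\epsilon_k$ by $\mu\epsilon_k$.

This uses only a gradient that Step 1 needs anyway.

**THEOREM 5.1.** *Consider Algorithm 2.1 with Step 1′, either search, and any parameter values. The conclusion of Theorem 2.2 holds for every $f$ as in section 2. If $f$ is also convex, then $f(x^k)\downarrow f_*$ with probability 1.*

*Proof.* Inequality (2.2) is unaffected. We may restrict attention to the event $\inf_kf(x^k)>-\infty$, on which
$$\sum_k|x^{k+1}-x^k||g^k|<\infty.\tag{5.1}$$

(i) Suppose that $\nu_k$ is eventually constant. By (5.1), $\{x^k\}$ converges. Hence the gradients $\nabla f(x^k)$ are bounded, and Step 1′ changes the radius only finitely often. From some iteration $k_0$ on, the run therefore coincides with a run of the unmodified algorithm, restarted at $k_0$, in which neither $f(x^k)\downarrow-\infty$ nor $\nu_k\downarrow0$. For each $k_0$ this has probability 0 by Theorem 2.2. So with probability 1, $\nu_k\downarrow0$, $\epsilon_k\downarrow0$ and $\liminf_k|g^k|=0$.

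(ii) For cluster points we follow part (iii) of the proof of [Kiw07, Theorem 3.3]. Suppose that a cluster point $\bar x$ is not stationary. By upper semicontinuity of the Clarke subdifferential, there is $\delta>0$ such that $|g^k|\ge\delta$ for all large $k$ with $x^k\in B(\bar x,\delta)$. Since $\liminf_k|g^k|=0$, the iterates pass infinitely often from $B(\bar x,\delta/2)$ to the outside of $B(\bar x,\delta)$. Each passage contributes at least $\delta^2/2$ to (5.1), a contradiction.

(iii) If $f$ is convex, Lemma 3.2 now gives $\liminf_k\check f_k=f_*$. By (3.1) and Step 1′, $f(x^k)\le\check f_k+\Lambda\nu_k$. Hence $f(x^k)\downarrow f_*$. ∎

*Remark 5.2.* For convex $f$, the cap also turns the stopping test into a bound on function values. Whenever $|g^k|\le\nu_k$, (3.1) gives
$$f(x^k)\le\max_{B(y,\epsilon_k)}f+\nu_k\bigl(\Lambda+|x^k-y|\bigr)\qquad\text{for all }y\in\mathbb R^n.$$
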